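\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\newcommand{\UU}{\mathbb U_\ell}
\newcommand{\YY}{\mathbb Y_\ell}
\newcommand{\XX}{\mathbb X_\ell}
\newcommand{\Xh}{\hat{\mathbb X}_\ell}

\title{Exact Subspace Identification from Multiple Records: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Holcomb and Bitmead on
subspace identification from multiple data records. For noise-free data from a
minimal linear system of known order, with records longer than the system lag,
a rank test guarantees that their algorithm returns the system matrices and
all initial states, up to a common change of state basis. The proof uses one
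right inverse and one column of a triangular block-Toeplitz matrix in place of
behavioral identifiability theory. It also shows that the second of the two
original rank conditions follows from the first.
\end{abstract}

\section{Introduction}

When a linear model is fitted to many short data records, each record brings
its own unknown initial state. These extra unknowns could conceivably absorb
an error in the model, so that a wrong model fits the data perfectly. Holcomb
and Bitmead \cite[Theorem~1]{HB} give rank conditions which exclude this for a
multi-record version of the MOESP subspace algorithm, assuming exact data, a
minimal system of known order, and records longer than the system lag. Their
proof passes through behavioral systems theory. It quotes the dimension formula
for finite-length behaviors \cite{W86}, the recovery of a kernel representation
from the left nullspace of the data \cite{WRMD}, and the relation between the
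lag and the observability indices.

Identifiability from finite data has been studied closely since then. Van
Waarde et al.\ \cite{vW} show that, for a controllable system, collectively
persistently exciting inputs of sufficient order give the multi-record matrix
of inputs and states full row rank. Markovsky and D\"orfler \cite{MD}
characterize identifiability from multiple trajectories by a rank condition,
given the number of inputs, the lag and the order. Camlibel and Rapisarda
\cite{CR} obtain a characterization for a single record when only bounds on
the lag and order are known. The last two works settle broader questions than
ours, and build their models by other means, namely annihilators and state
sequences.

Closest in method is the classical analysis of single-record MOESP by
Verhaegen and Dewilde \cite{VD}; see also \cite[Chapter~9]{VV} and \cite{VODM}.
There, full row rank of the matrix of inputs and states yields the column space
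of the observability matrix, and shift invariance yields $A$ and $C$. We follow
that argument for $A$ and $C$.

The simplification lies in the rest of the theorem, the joint recovery of $B$,
$D$ and the initial states. An error in $B$ and $D$ produces a lower-triangular
block-Toeplitz matrix. The initial states can absorb it only if each of its
columns is a free response of the system. But its last nonzero column vanishes
until the final sample, and no nonzero free response stays at zero for that
long. This observation takes the place of an identifiability theorem, and the
resulting proof quotes nothing beyond elementary linear algebra.

Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:main} states the
theorem and illustrates the idea on a small example. Section~\ref{sec:theory}
contains the proof, followed by a comparison with the earlier arguments.

\section{The multi-record subspace algorithm}\label{sec:alg}

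\subsection{System and data}
The data come from the discrete-time system
\begin{align}\label{eq:sys}
\mathcal S:\qquad x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,
\end{align}
where $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$ and $x_t\in\mathbb R^n$.
\begin{assumption}\label{ass}
System $\mathcal S$ is observable and controllable, $n$, $m$ and $p$ are known,
and the recorded inputs and outputs are exact.
\end{assumption}
There are $j$ records of length $\ell$, possibly overlapping, and record $i$
occupies times $t_i+1,\dots,t_i+\ell$. Let column $i$ of
$\UU\in\mathbb R^{m\ell\times j}$ and of $\YY\in\mathbb R^{p\ell\times j}$
stack, respectively, the inputs and the outputs of record $i$ in time order.
Let column $i$ of $\XX\in\mathbb R^{n\times j}$ be its unknown initial state
$x_{t_i+1}$. Put
\begin{align*}
\Gamma_k=\begin{bmatrix}C\\CA\\\vdots\\CA^{k-1}\end{bmatrix},\qquad
H_\ell=\begin{bmatrix}
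D&0&\cdots&0\\
CB&D&\ddots&\vdots\\
\vdots&\ddots&\ddots&0\\
CA^{\ell-2}B&\cdots&CB&D
\end{bmatrix}.
\end{align*}
We display arguments, as in $\Gamma_\ell(A,C)$ and $H_\ell(A,B,C,D)$, when these
matrices are built from other parameters. Observability means that $\Gamma_n$
has full column rank. Iterating \eqref{eq:sys} along each record gives the data
equation
\begin{align}\label{eq:data}
\YY=\Gamma_\ell\XX+H_\ell\UU.
\end{align}

\subsection{Algorithm}
The algorithm of \cite[Section~3]{HB} has four steps, in which $\dagger$
denotes the pseudoinverse.

\medskip\noindent\textbf{Step M.i:} Form $\YY\Pi$, where
$\Pi=I-\UU^T(\UU\UU^T)^\dagger\UU$.

\medskip\noindent\textbf{Step M.ii:} Set
$\hat\Gamma_\ell=\mathbb Q_1\mathbb S_1^{1/2}$, where the diagonal matrix
$\mathbb S_1$ holds the $n$ largest singular values of $\YY\Pi$ and
$\mathbb Q_1$ holds corresponding left singular vectors.

\medskip\noindent\textbf{Step M.iii:} Let $\hat C$ be the first block row of
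$\hat\Gamma_\ell$, and let
$\hat A=\hat\Gamma_{\rm top}^\dagger\hat\Gamma_{\rm bot}$, where
$\hat\Gamma_{\rm top}$ and $\hat\Gamma_{\rm bot}$ consist of its first and its
last $\ell-1$ block rows.

\medskip\noindent\textbf{Step M.iv:} Choose $\hat B$, $\hat D$ and $\Xh$ to
minimize the Frobenius norm
\begin{align}\label{eq:ls}
\bigl\|\YY-\Gamma_\ell(\hat A,\hat C)\,\Xh
-H_\ell(\hat A,\hat B,\hat C,\hat D)\,\UU\bigr\|_F.
\end{align}
In \cite{HB} this linear least-squares problem is written in vectorized form
and the pseudoinverse selects a minimizer. We allow any minimizer.

\section{Exact recovery from multiple data records}\label{sec:main}

The result is stated in terms of the maximal lag $L$ of $\mathcal S$, whose
definition is recalled in Section~\ref{sec:theory}.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold, let $\ell>L$, and suppose that
\begin{align}\label{eq:rank}
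\rank\begin{bmatrix}\UU\\\YY\end{bmatrix}=m\ell+n.
\end{align}
Then there is an invertible matrix $T$ for which the output of Steps M.i--M.iv
satisfies
\begin{align}\label{eq:concl}
\hat A=T^{-1}AT,\quad \hat B=T^{-1}B,\quad \hat C=CT,\quad \hat D=D,\quad
\Xh=T^{-1}\XX.
\end{align}
Thus the algorithm returns a minimal realization of $\mathcal S$ together with
the initial state of every record in that realization.
\end{theorem}
This is Theorem~1 of \cite{HB} without its additional hypothesis
$\rank\UU=m\ell$, which the proof shows to be a consequence of \eqref{eq:rank}.

\subsection{Second-order example}
The mechanism can be seen by hand on the single-input system of
\cite[Section~4.1]{HB}, which has $L=n=2$ and
\begin{align*}
A=\begin{bmatrix}0.9&0.2\\0&0.8\end{bmatrix},\qquad
C=\begin{bmatrix}1&1\end{bmatrix}.
\end{align*}
Take $\ell=3$, and let $\delta_0,\delta_1,\delta_2$ be errors in $D$, $CB$,
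$CAB$. The initial states can compensate for these errors under every input
only if, for some $Z$,
\begin{align*}
\begin{bmatrix}\delta_0&0&0\\\delta_1&\delta_0&0\\
\delta_2&\delta_1&\delta_0\end{bmatrix}
=\Gamma_3Z=\begin{bmatrix}1&1\\0.9&1\\0.81&0.98\end{bmatrix}Z.
\end{align*}
The first two rows of $\Gamma_3$ are independent, so a column of $\Gamma_3Z$
which begins with two zeros is zero. Reading the columns from right to left
gives $\delta_0=0$, then $\delta_1=0$, then $\delta_2=0$.

For $\ell=L=2$, on the other hand, $\Gamma_2$ is invertible. Even with $A$ and
$C$ supplied exactly, every choice of $\hat B$ and $\hat D$ then fits the data
for suitable initial states. So $\ell>L$ cannot be weakened to $\ell\geq L$.

\section{Theory}\label{sec:theory}

We recall the meaning of $L$ from \cite{HB,W86}.
\begin{description}
\item[Behavior $\mathfrak B$:] The set of sequences $w_t=(u_t,y_t)$, $t\geq1$,
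which satisfy \eqref{eq:sys} for some initial state.
\item[Maximal lag $L$:] The degree of a minimal-degree kernel representation of
$\mathfrak B$, that is, of a difference equation with constant matrix
coefficients,
\begin{align}\label{eq:ker}
R_0w_t+R_1w_{t+1}+\dots+R_Lw_{t+L}=0,\qquad t\geq1,
\end{align}
whose solution set is $\mathfrak B$.
\end{description}
The first lemma translates the hypothesis $\ell>L$ into state-space terms. It
is well known, and it is immediate if the lag is defined as the observability
index, as in \cite{CR}. We prove it so that nothing need be quoted.

\begin{lemma}\label{lem:lag}
If $\mathcal S$ is observable and $\ell>L$, then $\Gamma_{\ell-1}$ has full
column rank.
\end{lemma}
\textit{Proof:} Let $\Gamma_{\ell-1}x=0$. The zero-input trajectory
$w_t=(0,CA^{t-1}x)$ then begins with $L$ zeros. Prefix $n$ more zeros to it.
Any $L+1$ consecutive samples of the new sequence are either all zero or
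consecutive samples of $w$, so the new sequence satisfies \eqref{eq:ker} and
lies in $\mathfrak B$. Its input and its first $n$ outputs vanish, so by
observability it starts from the zero state and vanishes identically. Hence
$w=0$, and observability gives $x=0$.\hfill$\square$

\begin{lemma}\label{lem:toep}
Let $\Gamma_{\ell-1}$ have full column rank, and let $\Delta$ be a
lower-triangular block-Toeplitz matrix with $\ell\times\ell$ blocks of size
$p\times m$. If $\Delta=\Gamma_\ell Z$ for some $Z$, then $\Delta=0$.
\end{lemma}
\textit{Proof:} Otherwise, let $\delta_k$ be the first nonzero block in the
first block column $\delta_0,\dots,\delta_{\ell-1}$ of $\Delta$. Block column
$\ell-k$ of the equation $\Delta=\Gamma_\ell Z$ reads
\begin{align*}
\begin{bmatrix}0\\\delta_k\end{bmatrix}
=\begin{bmatrix}\Gamma_{\ell-1}\\CA^{\ell-1}\end{bmatrix}Z_{\ell-k}.
\end{align*}
The upper part gives $Z_{\ell-k}=0$, and the lower part then gives
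$\delta_k=0$, a contradiction.\hfill$\square$

\subsection*{Proof of Theorem~\ref{th:main}}
By \eqref{eq:data}, the rows of the matrix in \eqref{eq:rank} are combinations
of the $m\ell+n$ rows of
$\left[\begin{smallmatrix}\UU\\\XX\end{smallmatrix}\right]$. The latter matrix
therefore has full row rank, and a right inverse
$\begin{bmatrix}F&G\end{bmatrix}$ of it satisfies
\begin{align*}
\UU F=I,\qquad \UU G=0,\qquad \XX G=I.
\end{align*}
By Lemma~\ref{lem:lag}, $\Gamma_{\ell-1}$ and $\Gamma_\ell$ have full column
rank $n$.

\medskip\noindent\emph{Steps M.i--M.iii.} Since $\UU\Pi=0$ and $\Pi G=G$,
equation \eqref{eq:data} gives
\begin{align*}
\YY\Pi=\Gamma_\ell\XX\Pi,\qquad (\YY\Pi)G=\Gamma_\ell.
\end{align*}
So $\YY\Pi$ and $\Gamma_\ell$ have the same $n$-dimensional column space. The
columns of $\hat\Gamma_\ell$ are a basis of it, whence
$\hat\Gamma_\ell=\Gamma_\ell T$ with $T$ invertible. Taking $T^{-1}x_t$ as the
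state of $\mathcal S$ replaces $\Gamma_\ell$ by $\Gamma_\ell T$ and leaves the
data unchanged. We may thus assume $\hat\Gamma_\ell=\Gamma_\ell$ and prove
\eqref{eq:concl} with $T=I$. Now $\hat C=C$ and
$\hat A=\Gamma_{\ell-1}^\dagger\Gamma_{\ell-1}A=A$.

\medskip\noindent\emph{Step M.iv.} By \eqref{eq:data}, the true values
$B,D,\XX$ make \eqref{eq:ls} zero, and hence so does the minimizer.
Subtracting the two exact fits gives
\begin{align}\label{eq:diff}
\Delta\,\UU=\Gamma_\ell(\XX-\Xh),\qquad\text{where}\quad
\Delta=H_\ell(A,\hat B-B,C,\hat D-D).
\end{align}
Multiplying on the right by $F$ gives $\Delta=\Gamma_\ell(\XX-\Xh)F$, so
$\Delta=0$ by Lemma~\ref{lem:toep}. The first block column of $\Delta$ consists
of $\hat D-D$ above $\Gamma_{\ell-1}(\hat B-B)$, so $\hat D=D$ and $\hat B=B$.
Finally, \eqref{eq:diff} becomes $\Gamma_\ell(\XX-\Xh)=0$, so $\Xh=\XX$. This
proves \eqref{eq:concl}, and a realization similar to a minimal one is
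minimal.\hfill$\square$

\begin{remark}[Longer segments]
The examples in \cite{HB} draw several records from one contiguous segment and
fit each segment with a single initial state. The conclusion holds for this
variant as well. The true parameters again fit exactly, so every minimizer
does. Propagating the fitted states to the start of each record makes
\eqref{eq:ls} zero, so $\hat B=B$ and $\hat D=D$ in the basis used above. The
first $\ell$ samples of each segment then determine its initial state, because
$\Gamma_\ell$ has full column rank.
\end{remark}

\begin{remark}[Comparison with the behavioral route]
The proof in \cite{HB} first shows, using the three quoted results listed in
the Introduction, that the left nullspace of the data determines $\mathcal S$.
It does not explicitly analyze the regression in Step M.iv. It also asserts
that $\Pi$ has rank $n$, whereas $\rank\Pi=j-m\ell$; the matrix which has rank
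$n$ for every admissible $j$ is $\YY\Pi$. One could instead take
identifiability from \cite{MD}, but one would still have to show that the
algorithm produces an exact fit, and then pass from equality of behaviors to
equality of parameters. The proof above consists of just these two tasks, with
Lemma~\ref{lem:toep} standing in for the whole identifiability theorem. It
needs no dimension formula, no construction of annihilators, no extension from
finite to infinite trajectories, and no isomorphism theorem for minimal
realizations. Controllability enters only in its last sentence.
\end{remark}

\begin{remark}[Origins of the two lemmas]
That $B$ and $D$ can be recovered from the Toeplitz structure of $H_\ell$ is
classical \cite{VD,VODM}. The usual derivation multiplies \eqref{eq:data} by a
left annihilator of $\Gamma_\ell$ and a right inverse of the input matrix, and
rearranges the blocks into a new linear system for $B$ and $D$. Uniqueness then
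depends on the column rank of that system. Lemma~\ref{lem:toep} gives
uniqueness without forming either the annihilator or the system. Both lemmas
draw on ideas used by Markovsky et al.\ \cite{MWRD} to compute impulse
responses from data: trajectories which agree on $L$ consecutive samples can be
spliced, and $L$ zero samples force a zero state.
\end{remark}

\section{Conclusion}

For exact data from a minimal system of known order, and records longer than
the lag, one rank condition makes the multi-record subspace algorithm exact.
Each of the two main hypotheses has a single role. The rank condition supplies
a right inverse of the matrix of inputs and initial states, and the lag
condition makes $\Gamma_{\ell-1}$ injective. These two facts identify $A$ and
$C$ and, through one column of a Toeplitz matrix, prevent the initial states
from concealing any error in $B$ or $D$. The argument does not address noisy
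data, for which the conditioning of these two matrices would have to be taken
into account.

\end{document}
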